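# ON THE SET-PACKING PROBLEM: ALMOST EVERY GRAPH IS FACET-DEFINING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is facet-defining if its set-packing polytope has a facet in which every node has a positive coefficient. We prove that the proportion of facet-defining graphs among the graphs on $n$ labelled nodes tends to one. In fact, almost every graph has exponentially many such facets, each with three distinct coefficients, and no such facet with 0-1 coefficients. Almost every graph also has a strongly facet-producing induced subgraph on more than $n/4$ nodes.

## 1. INTRODUCTION

Cho, Padberg and Rao [4] study the plant location polytope as a set-packing polytope. Their basic tools are constructions that turn a facet-defining graph into a larger one, and they ask whether the resulting graphs are facet-producing. The interest in these classes goes back to Padberg [10, 11]. Every facet of a set-packing polytope, apart from the non-negativity constraints, is defined by the subgraph induced by its support. One would therefore like to know which graphs can occur as supports.

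Earlier work has approached this through special families: cliques and odd cycles [10], graphs connected by critical edges [5], webs [13], and graphs obtained from smaller ones by subdivisions and by adding claws [4, 11, 14]. Lipták and Lovász [9] proved a finite basis theorem for the facets of any fixed defect. For random graphs, Braun, Fiorini and Pokutta [3] gave lower bounds on the size of extended formulations. Such bounds do not show that any facet has a large support. We know of no earlier result showing that even a positive proportion of all graphs is facet-defining.

We consider the following questions:

1) Are facet-defining graphs the exception or the rule?

2) How large are the strongly facet-producing subgraphs of a typical graph?

A property holds for *almost every graph* if the proportion of graphs on $n$ labelled nodes having it tends to one. Theorem 5.1 answers question 1: almost every graph is facet-defining, and has at least $2^{cn}$ facets of full support for an absolute constant $c>0$. Theorem 5.2 answers question 2 up to a constant factor: almost every graph has a strongly facet-producing subgraph on more than $n/4$ nodes. Whether the whole graph is usually facet-producing is not decided here.

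The obvious candidate for a facet of full support fails. For almost every graph, the inequality bounding the number of chosen nodes is not a facet (theorem 3.3). The reason is that, when the independent sets of one size are numerous enough to span a facet, larger ones have already appeared. Section 2 gives a construction in which one node of large weight compensates for these larger sets. Section 3 collects estimates for random graphs. Section 4 chooses the data of the construction, and section 5 proves the two main theorems.

The probabilistic tools are classical. The overlap calculation goes back to Bollobás and Erdős [2], and the use of bounds that hold for all large node sets at once to Bollobás [1]. Counting extensions through maximal disjoint families follows Erdős and Tetali [7] and Spencer [12].

## 2. A construction of facets with three coefficients.

Let $G$ be a graph with node set $V$, and let $P_I$ be the convex hull of the incidence vectors of its independent sets. For $T\subseteq V$, let $P_I^T$ be the corresponding polytope of the subgraph induced by $T$, and let $t(T)=\sum_{v\in T}t_v$. Throughout, an **$r$-set** means an *independent* set of $r$ nodes.

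**Definition.** [4, 11] The graph $G$ is *facet-defining* if $P_I$ has a facet $\pi t\le\pi_0$ with $\pi_v>0$ for all $v$. The subgraph induced by $T$ is *strongly facet-producing* if some inequality with non-negative coefficients is a facet of $P_I^T$, but of no $P_I^{T'}$ with $T'\subsetneq T$. It is *facet-producing* if the latter condition is imposed only for $|T'|=|T|-1$.

Given an integer $k\ge4$, call a non-empty set $Z\subseteq V$ *rigid* if the incidence vectors of the $k$-sets in $Z$ span $R^Z$.

**Construction.** Choose a node $u$. Let $M$ be its set of neighbours and let $N=V-u-M$. Choose a set $A\subseteq N$ that is maximal subject to containing no $(k-2)$-set, and put
$$L=N-A,\qquad O=M\cup A.$$
A *big set* is a $(k+1)$-set in $V-u$ or a $(k-1)$-set in $N$.

**Theorem 2.1.** *Suppose that*

1) *$V-u$ contains a $(k+1)$-set but no $(k+3)$-set, and $N$ contains no $(k+1)$-set;*

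2) *every big set has at least five nodes in $L$;*

3) *$O$ is rigid.*

*Then, for some rational $h$ with $0<h\le 1/2$ and denominator at most $k+2$, the inequality*
$$(2+h)\,t_u+t(O)+(1-h)\,t(L)\le k \tag{2.1}$$
*is a facet of $P_I$.*

**Proof:** Let $h$ be the largest of the ratios
$$\frac{|S|-k}{|S\cap L|}\quad (S\subseteq V-u,\ |S|>k),\qquad 
\frac{|S|-k+2}{|S\cap L|-1}\quad (S\subseteq N,\ |S|>k-2),$$
where $S$ is independent. By 1) and 2), $h$ is well defined and $0<h\le1/2$.

The choice of $h$ makes (2.1) valid for independent sets avoiding $u$, and for the sets $S\cup\{u\}$ with $|S|>k-2$. If $|S|=k-2$, then $S$ meets $L$, so $S\cup\{u\}$ has weight at most $k$. If $|S|<k-2$, its weight is at most $k-1+h$. Thus (2.1) is valid.

Let $z\in R^V$ be orthogonal to every incidence vector satisfying (2.1) with equality. By 3), $z$ vanishes on $O$. By the maximality of $A$, every $v\in L$ lies in a $(k-2)$-set whose other nodes are in $A$. Adding $u$ to this set gives equality in (2.1), so $z_v=-z_u$. Finally, a set $S$ attaining $h$ gives $|S\cap L|z_u=0$ or $(|S\cap L|-1)z_u=0$. Hence $z=0$, and there are $|V|$ linearly independent solutions satisfying (2.1) with equality. Δ

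**Remark 2.1.** Conditions 2) and 3) work against each other. A rigid set $O$ contains at least $|O|$ $k$-sets, and a set of linear size chosen independently of a random graph will then also contain $(k+1)$-sets. Thus $A$ must be adapted to the graph. Moreover, every node left out of $A$ must form a $(k-2)$-set with nodes of $A$.

## 3. Independent sets of a random graph.

From now on, $G$ is drawn uniformly from the graphs on $n$ labelled nodes, and $n$ is large. We write *whp* for "with probability tending to one". Logarithms are to base 2. We need three known results.

**Theorem 3.1.** *Let $\mathcal C$ be a family of node sets, let $X$ be the number of its independent members, and let $\lambda=EX$. Let $\kappa$ be the expected number of ordered pairs of distinct independent members sharing at least two nodes. Then $\Pr(X\le\lambda/2)\le\exp(-\lambda^2/(8(\lambda+\kappa)))$.*

**Proof:** See Janson [8].

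**Theorem 3.2.** *Consider finitely many events determined by independent random variables. Suppose each event has probability at most $q$ and shares variables with at most $d$ others. If $eq(d+1)\le1$, then with positive probability none of them occurs.*

**Proof:** This is the usual symmetric form of the local lemma of Erdős and Lovász [6].

**Lemma 3.1.** [7] *Suppose the probabilities of a family of events sum to at most $\lambda$. The probability that some $m$ mutually independent members all occur is at most $\lambda^m/m!$. This is at most $2^{-m}$ if $m\ge6\lambda$.*

We apply lemma 3.1 to events that concern disjoint sets of node pairs.

The expected number of $r$-sets among $m$ given nodes is $\mu(m,r)=\binom mr2^{-\binom r2}$. Let $k$ be the largest integer with $\mu(n,k)\ge n^{1+10^{-9}}$, and write $\mu(n,k)=n^{1+\theta}$. Then $k=(2+o(1))\log n$. Since
$$\frac{\mu(n,r+1)}{\mu(n,r)}=\frac{n-r}{r+1}\,2^{-r}, \tag{3.1}$$
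we have $10^{-9}\le\theta\le1+10^{-9}+o(1)$. For bounded $i$ and $1/4\le c\le1$,
$$\mu(cn,k+i)=n^{1+\theta-i+2\log c+o(1)}. \tag{3.2}$$

Given that a set of $i$ nodes is independent, the expected number of its extensions to an $r$-set by nodes from a given set of size $m$ is at most
$$e_i(m,r)=\binom m{r-i}2^{\binom i2-\binom r2}.$$
For $n/4\le m\le n$, $r=k+O(1)$ and bounded $i$,
$$e_i(m,r)=\mu(m,r)\,n^{-i+o(1)},\qquad e_{r-i}(m,r)=n^{-i+o(1)}. \tag{3.3}$$

**Lemma 3.2.** *Let $n/4\le m\le n$, let $r,r'=k+O(1)$, and let $a,b\ge0$ be fixed integers. Then*
$$\sum_{i=a}^{r-b}\binom{r'}i e_i(m,r)\le n^{o(1)}\big(\mu(m,r)n^{-a}+n^{-b}\big).$$

**Proof:** See appendix I.

Suppose the members of $\mathcal C$ have size $r=k+O(1)$ and lie in a set of $m\ge n/4$ nodes with $\mu(m,r)\le n^{1.9}$. Lemma 3.2 with $a=2$, $b=1$ gives $\kappa=o(\lambda)$. Theorem 3.1 then yields
$$\Pr(X\le\lambda/2)\le e^{-\lambda/9}. \tag{3.4}$$

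**Theorem 3.3.** *For almost every graph, $P_I$ has no facet of full support with 0-1 coefficients.*

**Proof:** Let $r$ be the largest integer with $\mu(n,r)\ge\sqrt{\log n}$, so that $r=k+O(1)$. From $\mu(n,r)\ge1$ we get $2^{(r-1)/2}\le en/r$. Hence the ratio (3.1) is $\Omega((\log n)/n)$, and the maximality of $r$ gives $\mu(n,r)=O(n/\sqrt{\log n})$.

By (3.4), whp there is an $r$-set. The expected number of independent sets of size at least $r$ is $o(n)$. Thus whp there are fewer than $n$ maximum independent sets, whereas such a facet would require $n$. Δ

## 4. The choice of the set A.

Fix $u$ and expose the edges at $u$. Whp $M$ and $N$ both have $(1/2+o(1))n$ nodes. We condition on such an outcome, so that probabilities now refer to $G-u$. Put
$$\delta=10^{-6}\theta,\qquad \nu=n^{\delta/100},\qquad \sigma=2^{(\delta-\theta)/2},\qquad f=\lceil k/100\rceil .$$
Note that $\delta\ge10^{-15}$.

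Before exposing any other edges, choose sets $A'\subseteq W_1\subseteq N$ and put $W_2=M\cup A'$, in such a way that
$$|W_1|=\lfloor\sigma|N|\rfloor,\qquad |W_2|=\lfloor2^{(10\delta-\theta)/2}n\rfloor .$$
This is possible because $0.7<2^{(10\delta-\theta)/2}<\sqrt\sigma\le(1+\sigma)/2$, and the middle inequality has a margin bounded away from zero.

Let $r_1=k-2$, $r_2=k$, $V_1=N$, $V_2=V-u$ and $D_j=e_1(|W_j|,r_j)$. By (3.2) and (3.3),
$$D_1=n^{\delta+o(1)},\qquad D_2=n^{10\delta+o(1)},\qquad \mu(|W_j|,r_j)=D_jn^{1+o(1)}.$$
The set $W_1$ will be used to force nodes into $L$, and the set $W_2$ to make $O$ rigid.

Call a big set *exceptional* if it has fewer than $f$ nodes in $N-W_1$. Let $Y$ be the union of the exceptional sets, and let $W=W_1-Y$.

**Lemma 4.1.** *Whp condition 1) of theorem 2.1 holds, $|Y|\le n^{3/4}$, and every big set has at least $f$ nodes in $N-W$.*

**Proof:** The expected numbers of $(k+3)$-sets in $V-u$ and of $(k+1)$-sets in $N$ are $n^{\theta-2+o(1)}$. A $(k+1)$-set in $V-u$ exists whp by (3.4).

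Let $Z,Z'$ be disjoint sets of linear size with $|Z'|\le(1+o(1))|Z|$, and let $r=k+O(1)$. The expected number of $r$-sets in $Z\cup Z'$ with fewer than $f$ nodes in $Z'$ is at most
$$\mu(|Z|,r)\,n^{o(1)}\sum_{i<f}\binom ri\le\mu(|Z|,r)\,n^{0.17},$$
since the binary entropy of $1/100$ is less than $0.081$. We use this three times.

For $Z=M$, $Z'=N$ and $r=k+1$, the bound is $n^{\theta-1.83+o(1)}$. Thus whp every big set has at least $f$ nodes in $N$.

For $Z=M\cup W_1$, $Z'=N-W_1$ and $r=k+1$, the bound is at most $n^{0.72}$, because
$$\theta+2\log\frac{1+\sigma}2=2\log\frac{2^{\theta/2}+2^{\delta/2}}2<0.545 .$$
For $Z=W_1$, $Z'=N-W_1$ and $r=k-1$, it is $n^{\delta+0.17+o(1)}$. Hence whp $|Y|\le n^{3/4}$.

An exceptional set misses $W$, and any other big set has $f$ nodes in $N-W_1$. This proves the last assertion. Δ

**Lemma 4.2.** *Whp every node lies in at most $\nu$ big sets, and, for $j=1,2$, any two nodes lie in at most $\nu$ of the $r_j$-sets in $V_j$.*

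**Proof:** There are four cases. In each we count the $r$-sets in a set $Z$ that contain $a$ given nodes, where $(Z,r,a)$ is
$$(V-u,k+1,1),\quad (N,k-1,1),\quad (V-u,k,2),\quad\text{or}\quad (N,k-2,2).$$
Write $e_i=e_i(|Z|,r)$. In every case $e_a=n^{\theta-1+o(1)}\le n^{\delta/1000+o(1)}$. By lemma 3.2, $e_i\le1$ for $a<i<r$.

Let $d_i$ be the largest number of $r$-sets in $Z$ through an $i$-set. By lemma 3.1 and a union bound, whp no $i$-set with $a\le i<r$ has $m_i=\lceil6e_i+\log^3n\rceil$ extensions whose new nodes are pairwise disjoint. Every extension contains a new node of a maximal such family. Therefore $d_i\le m_i\,r\,d_{i+1}$, while $d_r\le1$.

Since $\mu(|Z|,r)\le n^{2.1}$, lemma 3.2 shows that whp any two $r$-sets in $Z$ share at most $8$ or at least $r-8$ nodes. Hence $d_9\le\binom r8d_{r-8}$. Combining a bounded number of these inequalities gives $d_a\le(1+e_a)(\log n)^{O(1)}\le\nu/2$. Δ

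For $v\in V_j$, a *$j$-petal* of $v$ is a set $R\subseteq W_j-v$ such that $R\cup\{v\}$ is an $r_j$-set. We call $R\cup\{v\}$ a *flower*.

Let $\mathcal H$ be the family of $(k-2)$-sets in $W$. For a node set $X$, let $\Gamma(X)$ be the union of $X$ and all members of $\mathcal H$ that meet $X$. A petal is *clean* if it misses $Y$ and shares at most one node with each member of $\mathcal H$.

**Lemma 4.3.** *Whp the following statements hold.*

1) *Every $v\in V_j$ has at most $7D_j$ $j$-petals. Every node lies in at most $n^{10.5\delta}$ flowers.*

2) *Every $v\in V-u$ has $\lceil D_2/3\rceil$ pairwise disjoint clean 2-petals.*

3) *For every set $F$ of $f$ nodes of $N-W$, one can choose $\lceil D_1/3\rceil$ pairwise disjoint clean 1-petals for each $v\in F$, so that $\Gamma(R)\cap\Gamma(R')=\emptyset$ whenever $R$ and $R'$ are chosen for different nodes.*

**Proof:**

*Step 1. The number of petals.* Fix $j$ and $v\in V_j$. The expected number of $j$-petals of $v$ is $(1-o(1))D_j$. By (3.4), whp every $v$ has at least $0.45D_j$ of them.

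By lemma 3.2, the expected number of intersecting pairs of petals of $v$ is at most $D_j^2n^{-1+o(1)}<1$. Take a maximal family of such pairs whose unions are pairwise disjoint. By lemma 3.1, whp it has at most $\log^2n$ members, for every $v$. By lemma 4.2, at most $2k\nu\log^2n=o(D_j)$ petals meet the nodes of this family. The remaining petals form a pairwise disjoint family $\mathcal P_j(v)$ of size at least $0.4D_j$.

Lemma 3.1 bounds every disjoint family of petals by $\lceil6D_j\rceil$, whp. Thus there are at most $7D_j$ petals in all.

For a node $x$, the expected number of flowers $R\cup\{v\}$, with $R$ a $j$-petal containing $x$, is at most $n\binom{|W_j|}{r_j-2}2^{-\binom{r_j}2}=D_jn^{o(1)}$. By lemma 3.1, whp at most $D_jn^{o(1)}$ of them are pairwise disjoint outside $x$. By lemma 4.2, their total number is then at most $\nu D_jn^{o(1)}$. This proves 1).

*Step 2. Avoiding a small family.* Let $\mathcal R$ be a family of $(r_j-1)$-sets determined by $G-u-v$. Given that graph, each member has no neighbour of $v$ with probability $2^{-(r_j-1)}$. By lemma 3.1, the probability that both
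$$|\mathcal R|\le2^{r_j-1}\quad\text{and}\quad|\mathcal R\cap\mathcal P_j(v)|\ge\log^2n$$
is smaller than every fixed negative power of $n$. Note that $2^{r_j-1}=n^{2+o(1)}$. We use polynomially many families $\mathcal R$, of the following two kinds.

(a) The $(r_j-1)$-sets in $W_j-v$ that share two or more nodes with a $(k-2)$-set in $W_1-v$. Even without deleting $v$, their expected number is at most $n^{1+\delta+o(1)}(D_j+1)$, by lemma 3.2 with $a=2$, $b=0$. So whp all these families have size at most $n^{1.1}$.

(b) The $(r_j-1)$-sets in $W_j-v$ that meet a set $X$ of size at most $n^{3/4}$ determined by $G-u-v$. The number of $(r_j-1)$-sets in $W_j$ through a given node has mean $D_jn^{1+o(1)}$. By lemma 3.2, its variance is at most $D_j^2n^{1+o(1)}$. By Chebyshev's inequality, whp this number is at most $n^{1.1}$ for every node. So these families have size at most $n^{1.85}$.

*Step 3. Clean petals.* Let $v\in V-u$ if $j=2$, and $v\in N-W$ if $j=1$. Let $Y_v$ be the union of the exceptional sets avoiding $v$. By (b), at most $\log^2n$ members of $\mathcal P_j(v)$ meet $Y_v$. By lemma 4.2, at most $(k+1)\nu$ meet $Y-Y_v$.

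By (a), at most $\log^2n$ members share two nodes with a set of $\mathcal H$ avoiding $v$. Sets of $\mathcal H$ containing $v$ occur only if $j=2$, and they cover at most $7kD_1=o(D_2)$ nodes. Thus all but $o(D_j)$ members of $\mathcal P_j(v)$ are clean. This proves 2).

*Step 4. Separation.* For distinct $v,v'\in N$, define $X(v,v')$ as follows. Start with the union of the 1-petals of $v'$ that avoid $v$. Then, twice in succession, add all $(k-2)$-sets in $W_1-v$ meeting the current set. The result is determined by $G-u-v$, and by 1) it has at most $(8kD_1)^3$ nodes. By (b), it meets at most $\log^2n$ members of $\mathcal P_1(v)$.

For $v\in F$, retain the clean members of $\mathcal P_1(v)$ that miss $X(v,v')$ for all $v'\in F-v$. At least $\lceil D_1/3\rceil$ remain. Since $v\notin W$, a clean 1-petal $R'$ of $v'$ satisfies $\Gamma(\Gamma(R'))\subseteq X(v,v')$. A retained petal $R$ of $v$ therefore misses $\Gamma(\Gamma(R'))$, which gives $\Gamma(R)\cap\Gamma(R')=\emptyset$. Δ

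We can now meet the two requirements of remark 2.1 at the same time.

**Lemma 4.4.** *Suppose $G$ satisfies the conclusions of lemmas 4.1–4.3. Then there is a set $A_1\subseteq W$ such that*

1) *$A_1$ contains no $(k-2)$-set;*

2) *every big set contains five nodes of $N$, each of which has a 1-petal in $A_1$;*

3) *every node of $V-u$ has at least $n^{6\delta}$ 2-petals in $O_1=W_2\cap(M\cup A_1)$.*

**Proof:** The graph is now fixed. Let $\varphi=1/(28D_1)$ and $\rho=\varphi^{1/(k-3)}$. Then $\rho=2^{-\delta/2+o(1)}>0.99$.

Mark each node of $W$ with probability $\rho$. Let each member of $\mathcal H$ choose one of its nodes uniformly at random. All these choices are independent. From the marked nodes, delete the chosen node of every completely marked member of $\mathcal H$, and let $A_1$ be what remains. Then 1) holds. Say that a petal *survives* if it lies in $M\cup A_1$.

*Step 1. One petal.* Let $R$ be a clean petal of either kind. Its nodes in $N$ lie in $W$, and they are all marked with probability at least $\rho^{k-1}=\varphi\rho^2$. At most $7D_1(k-1)$ members of $\mathcal H$ meet $R$, each in exactly one node. Given that $R\cap N$ is marked, each of them deletes its common node with probability $\varphi/(k-2)$. Hence
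$$\Pr(R\text{ survives})\ge\varphi\rho^2\Big(1-\frac{k-1}{4(k-2)}\Big)\ge\frac\varphi2 .$$
This event depends only on the marks in $\Gamma(R)$ and on the choices made by sets contained in $\Gamma(R)$.

*Step 2. One big set.* For a big set $S$, take $f$ of its nodes in $N-W$, together with the petals given by 3) of lemma 4.3. Put $m=\lceil D_1/3\rceil$, so that $m\varphi=1/84+o(1)$. Two disjoint 1-petals both survive with probability at most $\varphi^2$. Thus each of the $f$ nodes has a survivor among its chosen petals with probability at least
$$\frac{m\varphi}2-\frac{(m\varphi)^2}2>\frac1{200}.$$
These $f$ events are independent. Let $\mathcal E_S$ be the event that at most four of them occur. Then
$$\Pr(\mathcal E_S)\le f^4(199/200)^{f-4}\le n^{-10^{-4}},$$
since $0.02\log(200/199)>1.4\cdot10^{-4}$.

*Step 3. One node.* Let $v\in V-u$. For a petal $R$ we have $|\Gamma(\Gamma(R))|\le k(8kD_1)^2$. From the petals in 2) of lemma 4.3, we can therefore greedily select at least $n^{8\delta-o(1)}$ whose sets $\Gamma(R)$ are pairwise disjoint. They survive independently, and the expected number of survivors is at least $n^{7\delta-o(1)}$.

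Let $\mathcal E_v$ be the event that fewer than $n^{6\delta}$ of them survive. By Chernoff's bound, $\Pr(\mathcal E_v)\le\exp(-n^{6\delta})\le n^{-10^{-4}}$.

*Step 4. Dependence.* Form an auxiliary graph by joining two nodes if they lie in a common big set or a common flower. Members of $\mathcal H$ are flowers. By lemmas 4.2 and 4.3, this graph has maximum degree at most $n^{11\delta}$.

Attach $\mathcal E_v$ to $v$, and $\mathcal E_S$ to some node of $S$. At most $\nu+1$ events are attached to any node. An event uses only marks of nodes within distance three of its node, and choices made by sets within that distance. Hence it shares variables with at most $(\nu+1)(n^{11\delta}+1)^6\le n^{70\delta}$ events.

Since $70\delta<8\cdot10^{-5}$, theorem 3.2 gives an outcome in which none of the events occurs. This outcome satisfies 2) and 3). Δ

## 5. Facets of almost every graph.

It remains to prove rigidity. As $O_1$ depends on $G$, the next two lemmas are proved for all node sets at once. Write $D(X)=e_1(|X|,k)=\binom{|X|}{k-1}2^{-\binom k2}$.

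**Lemma 5.1.** *Whp the following statements hold for every non-empty $X\subseteq V-u$.*

1) *At most $n^{1+\delta/20}(1+D(X))$ of the $k$-sets in $V-u$ have $k-1$ or more nodes in $X$.*

2) *If $X\subseteq W_2$ and $|X|\le n^{1-5\delta}$, then at most $|X|n^{5.5\delta}$ of the $k$-sets in $W_2$ have two or more nodes in $X$.*

**Proof:** Let $\lambda$ be the expected number of sets in question. In 1), $\lambda\le nD(X)$. In 2), $\lambda\le|X|^2n^{10\delta-1+o(1)}\le|X|n^{5\delta+o(1)}$.

Put $m=\lceil6\lambda+|X|\log^2n\rceil$. By lemma 3.1, the probability that $m$ of these $k$-sets pairwise share at most one node is at most $2^{-m}$. The sum of these bounds over all $X$ tends to zero. By lemma 4.2, a $k$-set shares two nodes with fewer than $k^2\nu$ others. Hence the total number is at most $k^2\nu m$, which gives both statements. Δ

**Lemma 5.2.** *Whp the following holds for every $Z\subseteq W_2$. If $D(Z)\ge n^{5.8\delta}$ and every node of $Z$ has at least $n^{6\delta}/2$ 2-petals in $Z$, then $Z$ is rigid.*

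**Proof:** Such a set has at least $n/2$ nodes. Fix an absolute constant $J\ge5$ with $2\log(1-4/J)\ge-\delta/4$. Then
$$D(Z')\ge n^{5.5\delta}\quad\text{for all } Z'\subseteq Z \text{ with } |Z'|\ge(1-4/J)|Z|. \tag{5.1}$$
Write $k=k_1+\dots+k_{J-3}$, with the $k_i$ differing by at most one.

*Step 1. Two kinds of $k$-sets exist.* Whp the following hold.

(a) Let $B_1,\dots,B_{J-3}$ be disjoint subsets of $W_2$ of equal size, whose union $B$ satisfies $D(B)\ge n^{5.5\delta}$. Then some $k$-set has $k_i$ nodes in $B_i$ for every $i$.

(b) Let $X,B$ be disjoint subsets of $W_2$ with $|X|\ge n^{1-5\delta}$ and $D(B)\ge n^{5.5\delta}$. Then some $k$-set has one node in $X$ and all its other nodes in $B$.

For (a), a balanced distribution over the blocks is the most frequent of at most $(k+1)^J$ distributions. The expected number of suitable $k$-sets is therefore at least $\mu(|B|,k)/(k+1)^J\ge n^{1+\delta/2}$. For (b), it is $|X|D(B)\ge n^{1+\delta/2}$. Now apply (3.4) and sum over the at most $2(J+1)^n$ choices of sets.

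*Step 2. An orthogonal vector has small support.* Let $z\in R^Z$ satisfy $z(S)=0$ for all $k$-sets $S\subseteq Z$. Order $Z$ by increasing $z_v$. Cut it into consecutive blocks $B_1,\dots,B_J$ of equal size, leaving fewer than $J$ nodes at the end.

By (5.1) and (a), there are $k$-sets $S,S'$ with
$$|S\cap B_i|=|S'\cap B_{i+3}|=k_i\qquad(i=1,\dots,J-3).$$
Pair the nodes of $S\cap B_i$ with those of $S'\cap B_{i+3}$. In each pair, the first value of $z$ is at most the second. Since $z(S)=z(S')$, equality holds in every pair. So $z$ is constant on $B_{i+1}\cup B_{i+2}$ for each $i$, and hence on $B_2\cup\dots\cup B_{J-1}$. By (a), this union contains a $k$-set, so the constant is zero.

*Step 3. The support is empty.* Let $X=\{v\in Z\mid z_v\ne0\}$. No $k$-set in $Z$ has exactly one node in $X$. By step 2 and (5.1), $D(Z-X)\ge n^{5.5\delta}$. Thus (b) gives $|X|<n^{1-5\delta}$.

Every 2-petal in $Z$ of a node of $X$ meets $X$. Hence at least $|X|n^{6\delta}/(2k)$ of the $k$-sets in $W_2$ have two or more nodes in $X$. By 2) of lemma 5.1, $X$ is empty. Δ

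**Theorem 5.1.** *Almost every graph is facet-defining. More precisely, there is an absolute constant $c>0$ such that, for almost every graph on $n$ nodes, $P_I$ has at least $2^{cn}$ facets of full support, each with exactly three distinct coefficients. These coefficients can be taken to be integers between $1$ and $5\log n$.*

**Proof:**

*Step 1. One facet.* Take $A_1$ and $O_1$ from lemma 4.4. Extend $A_1$ to a maximal subset $A$ of $N$ containing no $(k-2)$-set. A node of $N$ with a 1-petal in $A_1$ cannot belong to $A$. So condition 2) of theorem 2.1 holds, and condition 1) holds by lemma 4.1.

By 3) of lemma 4.4, at least $(n-1)n^{6\delta}/k$ of the $k$-sets in $V-u$ have $k-1$ or more nodes in $O_1$. Lemma 5.1 gives
$$D(O_1)\ge n^{5.9\delta}. \tag{5.2}$$
By lemma 5.2, $O_1$ is rigid. Every other node of $O$ has a 2-petal in $O_1$, so $O$ is rigid as well.

Theorem 2.1 now gives a facet (2.1). After clearing the denominator of $h$, its coefficients are positive integers not exceeding $2k+6\le5\log n$.

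*Step 2. Many facets.* The set $L$ consists of the nodes with the smallest coefficient. Thus different sets $L$ give different facets. Step 1 succeeds whp for each choice of the pair $(A',W_1)$. By Markov's inequality, whp it succeeds for at least half of all these pairs.

By (3.4) and a union bound, whp every subset of $N$ of size $|W_1|$ contains a $(k-2)$-set. Each successful pair therefore gives $|L|\ge(1-\sigma)|N|\ge\theta n/8$.

By (5.2), $(|O_1|/|W_2|)^{k-1}\ge n^{-4.1\delta-o(1)}$. Since $A'\cap L\subseteq W_2-O_1$, it follows that
$$|A'\cap L|\le2\delta n. \tag{5.3}$$

Now fix one of the resulting sets $L$, and choose the pair uniformly at random. Then $A'$ is a uniformly random subset of $N$ of a prescribed size, which is at least $0.4|N|$. So $|A'\cap L|$ has mean at least $\theta n/20$. By Chernoff's bound for the hypergeometric distribution, (5.3) holds for a proportion at most $e^{-\theta n/160}$ of the pairs. Hence at least $\frac12e^{\theta n/160}$ different sets $L$ occur. As $\theta\ge10^{-9}$, the theorem follows. Δ

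**Remark 5.1.** Take a point just outside the relative interior of a facet of full support. It does not belong to $P_I$, but it does as soon as any one coordinate is set to zero. Thus, for almost every graph, even the complete descriptions of all proper induced subgraphs together fail to describe $P_I$.

**Remark 5.2.** Constructions 1 and 2 of [4] require a facet-defining graph as input. By theorem 5.1, almost every graph qualifies.

**Theorem 5.2.** *Almost every graph on $n$ nodes has a strongly facet-producing induced subgraph on more than $n/4$ nodes.*

**Proof:** Let $O_1$ be as above. Let $Y'$ be the union of all pairs of distinct $k$-sets in $W_2$ that share two or more nodes. By lemma 3.2, the expected number of such pairs is at most $n^{20\delta+o(1)}$. So whp $|Y'|\le\sqrt n$.

Delete $Y'$ from $O_1$. Then repeatedly delete a node if more than half of its 2-petals in $O_1$ meet previously deleted nodes. Suppose this happens $\lceil\sqrt n\,\rceil$ times. The set $X$ deleted up to that point has at most $2\sqrt n+1$ nodes. At least $\sqrt n\,n^{6\delta}/(2k)$ of the $k$-sets in $W_2$ have two or more nodes in $X$. This contradicts lemma 5.1.

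The process therefore stops at a set $O_2$ satisfying the hypotheses of lemma 5.2. So $O_2$ is rigid, and any two of its $k$-sets share at most one node. Being a subset of $O$, it contains no $(k+1)$-set.

Let $T$ be a minimal rigid subset of $O_2$. Then $t(T)\le k$ is a facet of $P_I^T$. By minimality, it is not a facet of $P_I^{T'}$ for any $T'\subsetneq T$. Thus $T$ induces a strongly facet-producing subgraph.

The set $T$ contains $|T|$ $k$-sets that pairwise share at most one node. By (3.2), $\mu(\lfloor n/4\rfloor,k)\le n^{-1.9}$. By lemma 3.1, the probability that some non-empty set of at most $n/4$ nodes has this property is at most
$$\sum_{m\ge1}n^m\,n^{-1.9m}=o(1).$$
Hence whp $|T|>n/4$. Δ

**Remark 5.3.** We have not shown that the facets of theorem 5.1 cease to be facets when a node is deleted. Whether almost every graph is itself facet-producing, or even strongly facet-producing, remains open.

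## Appendix I: Proof of lemma 3.2.

Write $g_i=\binom{r'}ie_i(m,r)$. For $i\le r/4$,
$$\frac{g_{i+1}}{g_i}=\frac{r'-i}{i+1}\cdot\frac{(r-i)\,2^i}{m-r+i+1}\le n^{-1/2+o(1)}.$$
Hence the terms with $a\le i\le r/4$ sum to at most $2g_a$. By (3.3), this is $\mu(m,r)n^{-a+o(1)}$.

For $i>r/4$, put $j=r-i$. Then
$$e_i(m,r)\le\big(n\,2^{-(r+i-1)/2}\big)^j\le\big(n^{-1/4+o(1)}\big)^j,\qquad \binom{r'}i\le (r')^{\,j+O(1)}.$$
So $g_{r-j}\le n^{o(1)}n^{-j/5}$, and the terms with $j>5b$ sum to at most $n^{-b+o(1)}$. By (3.3), each of the boundedly many terms with $b\le j\le5b$ is at most $n^{-j+o(1)}$. Δ

## REFERENCES

1. B. Bollobás, The Chromatic Number of Random Graphs, Combinatorica 8 (1988), 49–55.

2. B. Bollobás and P. Erdős, Cliques in Random Graphs, Math. Proc. Cambridge Philos. Soc. 80 (1976), 419–427.

3. G. Braun, S. Fiorini and S. Pokutta, Average Case Polyhedral Complexity of the Maximum Stable Set Problem, arXiv:1311.4001.

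4. D.C. Cho, M.W. Padberg and M.R. Rao, On the Uncapacitated Plant Location Problem II: Facets and Lifting Theorems, INRIA Rapport de Recherche 87, 1981.

5. V. Chvátal, On Certain Polytopes Associated with Graphs, J. Comb. Theory B 18 (1975), 138–154.

6. P. Erdős and L. Lovász, Problems and Results on 3-Chromatic Hypergraphs and Some Related Questions, in Infinite and Finite Sets, North-Holland, 1975, 609–627.

7. P. Erdős and P. Tetali, Representations of Integers as the Sum of k Terms, Random Structures and Algorithms 1 (1990), 245–261.

8. S. Janson, Poisson Approximation for Large Deviations, Random Structures and Algorithms 1 (1990), 221–229.

9. L. Lipták and L. Lovász, Facets with Fixed Defect of the Stable Set Polytope, Math. Programming 88 (2000), 33–44.

10. M.W. Padberg, On the Facial Structure of Set Packing Polyhedra, Math. Programming 5 (1973), 199–215.

11. M.W. Padberg, On the Complexity of Set Packing Polyhedra, Annals of Discrete Math. 1 (1977), 421–434.

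12. J. Spencer, Counting Extensions, J. Comb. Theory A 55 (1990), 247–255.

13. L.E. Trotter, Jr., A Class of Facet Producing Graphs for Vertex Packing Polyhedra, Discrete Math. 12 (1975), 373–388.

14. L.A. Wolsey, Further Facet Generating Procedures for Vertex Packing Polytopes, Math. Programming 11 (1976), 158–163.
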